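# A short proof of the dimension theorem for spectral cones in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong and Gowda showed that a spectral cone in a Euclidean Jordan algebra of dimension $m$ has dimension $0$, $1$, $m-1$, or $m$. We prove this in a few lines from the spectral decomposition theorem, by averaging all the eigenvalues of an element except the largest. No inner product, duality, or majorization is used. The same average describes the spectral cones of dimensions $1$ and $m-1$ (two distinct families when $m\geq 3$) and yields the known criteria for pointedness and solidness.

*MSC:* 15A18, 17C20, 52A20

*Keywords:* Euclidean Jordan algebra, spectral cone, dimension, primitive idempotent

## 1. Introduction

Consider a Euclidean Jordan algebra $\mathcal V$ with rank $n$, dimension $m$, and unit element $e$. For $x\in\mathcal V$, let $\lambda(x)\in\mathcal R^n$ list the eigenvalues of $x$ from largest to smallest. Following Jeong and Gowda [5], we call $K=\lambda^{-1}(Q)$ a *spectral cone* if $Q\subseteq\mathcal R^n$ is a convex cone that is invariant under permutations of the coordinates. Our subject is their dimension theorem ([5], Theorem 6.1): every spectral cone satisfies
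$$\dim(K)\in\{0,1,m-1,m\}.$$

The proof in [5], which adapts an argument of Lahtonen [7], is by contradiction. It passes to the canonical inner product and takes $x\in K$ and $y\in K^\perp$, both outside $\mathcal Re$. It then moves $x$ to a Jordan frame of $y$, exchanges two eigenvalues, and compares two inner products. Identifying the cones of dimensions $1$ and $m-1$ ([5], Theorem 6.2) takes considerably more work. That step uses majorization and a duality theorem, whose proof relies on the Peirce decomposition and the theorems of Hardy–Littlewood–Pólya and Birkhoff.

In this note, we replace both arguments by one observation: *if $K\not\subseteq\mathcal Re$, then $K$ contains a scaled copy of the set of primitive idempotents, translated by a multiple of $e$.* As the primitive idempotents span $\mathcal V$, the dimension theorem is immediate. The same observation shows that such a $K$ either is the trace-zero hyperplane or has $e$ or $-e$ in its interior.

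The case $\mathcal V=\mathcal R^n$ of the theorem is the classical description of the permutation invariant subspaces of $\mathcal R^n$; see Le [8], Section 5, where the non-pointed invariant cones are also listed. Averaging coordinates is a standard device in majorization theory [9]. The average over all permutations is used in [5] to place $e$ or $-e$ in a spectral cone, and cones generated by the permutations of $(a,b,\dots,b)$ occur in [6]. For Hermitian matrices, a statement close to our Theorem 5.1 is noted in [1], Section 3. Our contribution is to average with one coordinate held fixed and to read the dimension off the result.

Section 2 fixes the notation, and Section 3 contains the whole proof of the dimension theorem. Sections 4 and 5 treat the cones of dimensions $1$ and $m-1$, pointedness, and solidness. Section 6, on which nothing else depends, adds short proofs by known methods of the two other results announced in the abstract of [5]. These are invariance under automorphisms and, for simple algebras or the canonical inner product, spectrality of the dual cone.

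## 2. Preliminaries

As in [5], a *cone* is a set closed under multiplication by positive numbers; it need not be closed or contain $0$. We write $\dim(K)$ for the dimension of $\operatorname{span}(K)$, which equals $K-K$ for a nonempty convex cone. A cone $K$ is *pointed* if $K\cap -K\subseteq\{0\}$, and *solid* if its interior $K^\circ$ is nonempty.

A *Jordan frame* consists of $n$ primitive idempotents $e_1,\dots,e_n$ with $e_i\circ e_j=0$ for $i\ne j$ and $e_1+\dots+e_n=e$. The dimension theorem needs only the following fact about $\mathcal V$.

**Proposition 2.1** (Spectral decomposition theorem; [3], Theorem III.1.2). *Every element of $\mathcal V$ can be written as $\sum_1^n q_ie_i$ for some Jordan frame $\{e_1,\dots,e_n\}$ and some $q\in\mathcal R^n$. In any such expression, $q_1,\dots,q_n$ are the eigenvalues of the element, counted with multiplicity.*

In particular, $x\in\mathcal Re$ exactly when the vector $\lambda(x)$ is *constant*, that is, has all its entries equal. Also, if $K=\lambda^{-1}(Q)$ with $Q$ permutation invariant, then for every Jordan frame and every $q\in\mathcal R^n$,
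$$\sum_{i=1}^n q_ie_i\in K\iff q\in Q. \tag{1}$$

From Section 4 on, we also use the trace $\operatorname{tr}(x)=\sum_1^n\lambda_i(x)$, which is a linear functional [3]. We put
$$\mathcal V_0:=\{x\in\mathcal V:\operatorname{tr}(x)=0\}\quad\text{and}\quad \|x\|:=\sqrt{\operatorname{tr}(x\circ x)}=\Big(\sum_{i=1}^n\lambda_i(x)^2\Big)^{1/2}.$$
Since $\operatorname{tr}(e)=n$, we have $\mathcal V=\mathcal V_0\oplus\mathcal Re$.

## 3. The dimension of a spectral cone

**Lemma 3.1.** *Let $Q\subseteq\mathcal R^n$ be convex and permutation invariant, and let $q\in Q$ be nonconstant. Let $a$ be the largest entry of $q$ and $b$ the mean of the other $n-1$ entries. Then $a>b$ and $(a,b,\dots,b)\in Q$.*

**Proof.** We have $a>b$ because $q$ is nonconstant. Put $a$ in the first slot and shift the other entries cyclically. This gives $n-1$ vectors in $Q$ whose average is $(a,b,\dots,b)$. □

**Theorem 3.2.** *Every spectral cone $K$ in $\mathcal V$ has dimension $0$, $1$, $m-1$, or $m$.*

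**Proof.** Let $K=\lambda^{-1}(Q)$. If $K\subseteq\mathcal Re$, then $\dim(K)\le1$. Otherwise $Q$ contains a nonconstant vector, and hence a vector $(a,b,\dots,b)$ with $a>b$. By (1),
$$(a-b)\,c+b\,e\in K \tag{2}$$
for every member $c$ of every Jordan frame. So $\operatorname{span}(K)+\mathcal Re$ contains all such $c$, and these span $\mathcal V$ by Proposition 2.1. Thus $\dim(K)\geq m-1$. □

**Remark.** The conclusion holds for $K=\lambda^{-1}(Q)$ with $Q$ any permutation invariant set. Indeed, the element in (2) is an average of $n-1$ elements of $K$, so it still lies in $\operatorname{span}(K)$.

## 4. Spectral cones of dimensions $1$ and $m-1$

We now take positive combinations of the elements in (2).

**Lemma 4.1.** *Let $K$ be a spectral cone and $x\in K\setminus\mathcal Re$.*

(i) *If $\operatorname{tr}(x)=0$, then $\mathcal V_0\subseteq K$.*

(ii) *If $\operatorname{tr}(x)\neq0$, then $\operatorname{tr}(x)\,e\in K^\circ$.*

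**Proof.** Write $K=\lambda^{-1}(Q)$ and apply Lemma 3.1 to $\lambda(x)$, so that $a+(n-1)b=\operatorname{tr}(x)$. Let $p^{(i)}\in Q$ have $a$ in slot $i$ and $b$ elsewhere.

Take $y\in\mathcal V_0$ with spectral decomposition $\sum_1^n y_ie_i$, and let $t>\|y\|$. The numbers $t+y_i$ are positive and add up to $nt$. Hence $\sum_1^n(t+y_i)p^{(i)}$ belongs to $Q$, and its $j$th entry is
$$(a-b)(t+y_j)+ntb=(a-b)y_j+t\operatorname{tr}(x).$$
By (1),
$$(a-b)\,y+t\operatorname{tr}(x)\,e\in K\qquad(y\in\mathcal V_0,\ t>\|y\|). \tag{3}$$
When $\operatorname{tr}(x)=0$, this is (i). When $\operatorname{tr}(x)\ne0$, the expression in (3) defines a linear isomorphism from $\mathcal V_0\times\mathcal R$ onto $\mathcal V$. It carries the open set $\{(y,t):t>\|y\|\}$ into $K$, and the point $(0,1)$ to $\operatorname{tr}(x)\,e$. This gives (ii). □

**Theorem 4.2.** *Every spectral cone $K$ satisfies at least one of the following:*

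(a) $K\subseteq\mathcal Re$.

(b) $K=\mathcal V_0$.

(c) $e\in K^\circ$ *or* $-e\in K^\circ$.

**Proof.** Suppose (a) and (c) fail, and pick $x\in K\setminus\mathcal Re$. By Lemma 4.1, all elements of $K\setminus\mathcal Re$ have trace zero, and $\mathcal V_0\subseteq K$. If $se\in K$, then (1), applied in a Jordan frame of $x$, gives $x+se\in K\setminus\mathcal Re$. Taking the trace, we get $s=0$. Hence $K=\mathcal V_0$. □

**Corollary 4.3** (cf. [5], Theorem 6.2). *Let $K$ be a nonempty spectral cone, and suppose $m\neq2$. Then*

(a) $\dim(K)=1$ *if and only if* $\{0\}\neq K\subseteq\mathcal Re$;

(b) $\dim(K)=m-1$ *if and only if* $K=\mathcal V_0$.

**Proof.** For $m=1$, we have $\mathcal V=\mathcal Re$ and $\mathcal V_0=\{0\}$, and both claims are clear. For $m\ge3$, the three cases of Theorem 4.2 give $\dim(K)\le 1$, $\dim(K)=m-1\geq2$, and $\dim(K)=m$, respectively. □

**Remark.** The condition $m\ne2$ is not stated in [5], but it is needed. In $\mathcal V=\mathcal R^2$, the spectral cones $\mathcal V_0$ and $\mathcal Re$ both have dimension $1=m-1$; the first violates (a) and the second violates (b). For $m=2$, Theorem 4.2 shows that the one-dimensional spectral cones are $\mathcal V_0$ and the nonzero convex cones in $\mathcal Re$. Theorems 3.2 and 4.2 hold for every $m$.

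## 5. Solidness and pointedness

**Theorem 5.1** ([5], Theorem 7.5). *A spectral cone $K$ is solid if and only if $e\in K^\circ$ or $-e\in K^\circ$. For $n\geq2$, this happens if and only if $K\not\subseteq\mathcal Re$ and $K$ contains $e$ or $-e$.*

**Proof.** For $n=1$, $K$ is a cone in the line $\mathcal Re$ and the claim is clear. Let $n\ge2$, so that $\mathcal Re$ and $\mathcal V_0$ are proper subspaces. Solidness excludes cases (a) and (b) of Theorem 4.2, and so does the last condition in the statement. Either one therefore implies case (c). Conversely, case (c) implies both. □

**Theorem 5.2** ([5], Theorem 7.3). *Let $K$ be a spectral cone containing a nonzero element. Then $K$ is pointed if and only if the trace is positive on all of $K\setminus\{0\}$ or negative on all of $K\setminus\{0\}$. In the first case $e\in K$, and in the second $-e\in K$.*

**Proof.** If $x\in K$ and $\operatorname{tr}(x)\ne0$, then $\operatorname{tr}(x)\,e\in K$. This is Lemma 4.1(ii) for $x\notin\mathcal Re$, and is clear for $x\in\mathcal Re$. The last assertion follows, as does the fact that the trace cannot take both signs on a pointed $K$. Nor can the trace vanish at a nonzero $x$ in a pointed $K$, since Lemma 4.1(i) would then give $-x\in K$. Conversely, if the trace has one strict sign on $K\setminus\{0\}$, then this set cannot contain both $x$ and $-x$. □

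## 6. Automorphisms and dual cones

An algebra automorphism $\phi$ sends Jordan frames to Jordan frames, so (1) gives $\phi(K)=K$ for every spectral cone $K$.

For duality, let $S^*$ denote the set of vectors having nonnegative inner product with all elements of $S$, where $\mathcal R^n$ has its usual inner product. We use two further facts from [3]. In a simple algebra, the inner product is a positive multiple of the *canonical* one, $\operatorname{tr}(x\circ y)$ (Proposition III.4.1). Also, any two squares have nonnegative inner product (Theorem III.2.1). The inequality (4) below is a form of the Fan–Theobald inequality, which is known in this setting [2], and its proof by summation by parts is classical.

**Theorem 6.1** ([5], Theorem 3.5). *Assume that $\mathcal V$ is simple or has the canonical inner product, and let $Q\subseteq\mathcal R^n$ be permutation invariant. Then $[\lambda^{-1}(Q)]^*=\lambda^{-1}(Q^*)$. In particular, in such an algebra the dual of a spectral cone is a spectral cone.*

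**Proof.** After scaling, $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, so Jordan frames are orthonormal. Note that $Q^*$ is a permutation invariant convex cone. Write $x=\sum_1^n p_ie_i$ with $p=\lambda(x)$. If $x\in[\lambda^{-1}(Q)]^*$, then testing against $\sum_1^n q_ie_i$ for $q\in Q$ gives $p\in Q^*$.

Conversely, let $p\in Q^*$, and let $y=\sum_1^n q_if_i$ be a spectral decomposition with $q=\lambda(y)\in Q$. Consider the idempotents $u_k=e_1+\dots+e_k$ and $v_l=f_1+\dots+f_l$. From $\langle u_k,v_l\rangle\ge0$ and $\langle e-u_k,e-v_l\rangle\geq0$, we get
$$\langle u_k,v_l\rangle\geq\max(0,k+l-n)=\#\{i: i\le k,\ n+1-i\le l\},$$
with equality when $k=n$ or $l=n$. Put $p_{n+1}=q_{n+1}=0$, $\alpha_k=p_k-p_{k+1}$, and $\beta_l=q_l-q_{l+1}$. Then $x=\sum_1^n\alpha_ku_k$ and $y=\sum_1^n\beta_lv_l$, with $\alpha_k,\beta_l\ge0$ for $k,l<n$. Hence
$$\langle x,y\rangle\geq\sum_{k,l}\alpha_k\beta_l\max(0,k+l-n)=\sum_{i=1}^n p_i\,q_{n+1-i}. \tag{4}$$
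The last sum is nonnegative because $p\in Q^*$ and $(q_n,\dots,q_1)\in Q$. Thus $x\in[\lambda^{-1}(Q)]^*$. □

## References

[1] J. Ahiable, N.B.T. Kothakonda, A. Winter, The geometry of absolute separability and other convex matrix properties from spectrum, arXiv:2608.03390, 2026.

[2] M. Baes, Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras, Linear Algebra Appl. 422 (2007) 664–700.

[3] J. Faraut, A. Korányi, Analysis on Symmetric Cones, Clarendon Press, Oxford, 1994.

[4] M.S. Gowda, J. Jeong, On the connectedness of spectral sets and irreducibility of spectral cones in Euclidean Jordan algebras, arXiv:1805.01744, 2018. (The equivalence (1) is essentially Proposition 2.1 there.)

[5] J. Jeong, M.S. Gowda, Spectral cones in Euclidean Jordan algebras, Linear Algebra Appl. 509 (2016) 286–305.

[6] J. Jeong, M.S. Gowda, Permutation invariant proper polyhedral cones and their Lyapunov rank, J. Math. Anal. Appl. 463 (2018) 377–385.

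[7] J. Lahtonen, http://math.stackexchange.com/questions/75427, as cited in [5].

[8] D.V. Le, Minkowski–Weyl theorem and Gordan's lemma up to symmetry, arXiv:2505.11786, 2025.

[9] A.W. Marshall, I. Olkin, B.C. Arnold, Inequalities: Theory of Majorization and Its Applications, Springer, 2010.
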